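# Optimal gradient complexity of strongly log-concave sampling with a Frobenius-Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many gradient queries are needed to sample from $\pi\propto e^{-V}$ on $\mathbb R^d$ when $V$ is $\alpha$-strongly convex and $\nabla^2V$ is $\beta_H$-Lipschitz in Frobenius norm. No global upper bound on $\nabla^2V$ is assumed. Suppose that the initial point is within $\sqrt{d/\alpha}$ of the mode, that the Hessian there has at most $m$ eigenvalues above $\alpha m^2$, and that $\beta_H\le\alpha^{3/2}d^2$. Then $\widetilde O\bigl(m+(\beta_H^2d/\alpha^3)^{1/5}\bigr)$ queries give error $\varepsilon^2$ in KL divergence, with polylogarithmic dependence on $1/\varepsilon$. Both terms are necessary for every randomized algorithm. For globally smooth potentials one can take $m\le\lceil\sqrt\kappa\rceil$, so the result improves the midpoint bound of Zhang and the later query bound of Chen, Chewi, Rakhlin and Zhang.

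## 1 Introduction

Many samplers for $\pi\propto e^{-V}$ are numerical schemes for the kinetic equation
$$dX_t=P_t\,dt,\qquad dP_t=-\nabla V(X_t)\,dt-\gamma P_t\,dt+\sqrt{2\gamma}\,dB_t.\tag{ULD}$$
Their cost depends on how well $\nabla V$ can be predicted along a short trajectory, so regularity of the Hessian should help. Assume for now that $\alpha I\preceq\nabla^2V\preceq\beta I$ and that $\nabla^2V$ is $\beta_H$-Lipschitz in Frobenius norm. Put $\kappa=\beta/\alpha$ and $L=\beta_H/\alpha^{3/2}$.

Under an additional tail condition on $\nabla^3V$, Zhang [Zha25] proved that a double midpoint scheme reaches KL error $\varepsilon^2$ at the cost in the first row below. Later work improved this, and the last two rows are our results. Logarithmic factors are omitted.

| Source | Queries |
|---|---|
| [Zha25], with tail parameter $O(\beta_H)$ | $\bigl(\kappa^{5/4}d^{1/4}+\kappa^{1/2}(L^2d)^{1/4}\bigr)\varepsilon^{-1/2}$ |
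| [ZAC26] with Metropolized HMC | $(\kappa+L^{2/3})\,d^{1/4}$ |
| [CCRZ26] | $\kappa^{1/2}+(L^2d)^{1/5}+\kappa^{1/3}(L^{2/3}+L^{2/11})\,d^{2/11}$ |
| **Theorem 10** | $m+(L^2d)^{1/5}+L^{1/2}$ |
| **Theorem 11** (lower bound) | $m+\min\{(L^2d)^{1/5},d\}$ |

Each earlier bound pays a power of the largest curvature. We remove $\beta$ from the assumptions and replace $\sqrt\kappa$ by a spectral index $m$ of one matrix, the Hessian at the initial point. When $L\le d^2$, the term $L^{1/2}$ is dominated and our two bounds agree.

### 1.1 Related work

**Midpoint methods and exact simulation.** Randomized midpoints were introduced in [SL19], and a Poisson variant in [KN24]. Deterministic midpoints were analyzed further in [CCLZ26d]. Kinetic schemes that linearize the force appear in [DRD20]. The closest work to ours is [CCRZ26]. It corrects a linearized proposal by the first-order rejection sampler of [CCDR26] and obtains Rényi guarantees. Our last phase uses its rejection step.

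**Acceleration.** The sharp rate of (ULD) for convex potentials was proved in $L^2$ by [CLW23] and in entropy by [Lu26]. Hamiltonian dynamics with random integration times are treated in [MSWW26]. Lemma 3 is a form of the inequality underlying [Lu26], and our triangular integration time follows [MSWW26].

**Bounds without third derivatives.** With global smoothness alone, the known bounds include $\kappa^{2/3}d^{1/3}$ [CCRZ26], $\kappa^{6/7}d^{1/4}$ [YGC26] and $\kappa d^{1/5}$ [CCLZ26c]. From a warm start, $\sqrt\kappa\,d^{1/4}$ is attainable [CCLZ26a, YGC26]. At bounded $\kappa$, the dimension exponent can be made arbitrarily small [Ope26, GYH+26], although polylogarithmic complexity is impossible [ZS26].

These subpolynomial algorithms remain better than ours when the global $\kappa$ is small. This is consistent with our lower bound, whose instances have polynomially large curvature at the mode.

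**Smoothing and quasi-Newton methods.** We use the Gaussian augmentation of the proximal sampler [LST21] and, as in [CCLZ26b], run Hamiltonian dynamics for the smoothed potential. Our Hessian updates are analyzed with a Frobenius potential, as in the online-learning approach to quasi-Newton methods [JJM23].

### 1.2 Approach

We take steps of length $h\approx1/K$, where $K$ is the claimed complexity. Smoothing at scale $h$ caps the curvature at $h^{-2}$. Within a step we follow the linearized force, and we repay the remainder by a kick at a Poisson time.

From a cold start, this process need not be close to the exact dynamics. We instead control its change of density, which is a sum of anticipating Girsanov exponents. Their first-order parts form a martingale. A Wasserstein inequality that involves only the mean force then yields a warm start.

From the warm start, one fixed preconditioner suffices, and rejection sampling gives high accuracy. Both phases need the Hessian only to operator-norm accuracy $h^{-2}$. Maintaining it along the entire run takes about $h^4L^2d\lesssim K$ rank-one updates.

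### 1.3 Contributions

- We prove a cold-start, high-accuracy KL bound that uses only gradient queries (Theorem 10). It needs neither the global smoothness nor the tail assumption of [Zha25], and its query count is no larger than any earlier one in the table.
- The bound can be polynomially smaller than $\sqrt\kappa$. One can always take
$$m\lesssim\min\bigl\{\sqrt{\|\nabla^2V(x_0)\|/\alpha},\ d,\ 1+\operatorname{tr}(\nabla^2V(x_0)/\alpha-I)^{1/3}\bigr\}.$$
- Under the normalization $\beta_H^2\lesssim\beta^3$ of [Zha25], the rate $\kappa^{5/4}d^{1/4}\varepsilon^{-1/2}$ becomes $\kappa^{3/5}d^{1/5}+\kappa^{3/4}$.
- We prove a matching lower bound for all $L\le d^2$ and $m\le d$ (Theorem 11).

### 1.4 Organization

Section 2 fixes notation. Section 3 introduces the scheme and its two basic estimates. Section 4 derives a warm start and then high accuracy. Section 5 implements both phases and proves the main theorems. Deferred proofs are in Appendix A, and quoted results are in Appendix B.

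## 2 Preliminaries

**Notation.** We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the Euclidean, operator, Frobenius and $L^q$ norms. The standard Gaussian law on $\mathbb R^d$ is $\mathsf N$. The constants $c,C$ are absolute. As usual in query complexity, real arithmetic is exact and only evaluations of $\nabla V$ are counted.

**Assumption 1.** $V\in C^3(\mathbb R^d)$, $\nabla^2V\succeq\alpha I$ with $\alpha>0$, and $\|\nabla^2V(x)-\nabla^2V(y)\|_F\le\alpha^{3/2}L|x-y|$.

The last condition says that $\|\nabla^3V\|_{\{1,2\},\{3\}}\le\beta_H$ in the notation of [Zha25]. Let $x_*$ be the minimizer of $V$.

**Assumption 2.** We are given $x_0$ with $\alpha|x_0-x_*|^2\le D$, where $D\ge d$. Moreover $\nabla^2V(x_0)\preceq\alpha\kappa_0I$, and at most $m$ eigenvalues of $\nabla^2V(x_0)$ exceed $\alpha m^2$, where $m\in\{1,\dots,d\}$.

The algorithm knows these parameters. The number $\kappa_0$ enters only through logarithms.

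**General notions.** For the upper bound, rescale so that $\alpha=1$. Enlarge $D$ to $\max\{D,\sqrt L\}$, and then enlarge $L$ if necessary until $K:=(L^2D)^{1/5}\ge m$. Then
$$K\le D,\qquad L\le K^2,$$
and $K\asymp m+(L^2D)^{1/5}+\sqrt L$ in the original parameters. For a sufficiently large absolute constant $C_0$, set
$$\Lambda=\Bigl\lceil C_0\log\frac{2\kappa_0D}{\varepsilon}\Bigr\rceil,\qquad h=\frac1{K\Lambda^4},\qquad R=\Lambda^4\sqrt D,\qquad\sigma=e^{-\Lambda},$$
$$\ell=Lh^2R,\qquad\eta=h\ell^2=\Lambda^{-12}.$$
In particular, $h\ell\le\sqrt\eta$ and $\ell^2\le D$.

The symbol $\mathrm{poly}$ denotes a bound polynomial in $\kappa_0,D,\Lambda$. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot e^{-c\Lambda}$. Neither the polynomial nor $c$ depends on $C_0$.

A measure $\rho$ is *$\Delta$-warm* for $\nu$ if $\rho\le e^\Delta\nu$. It is *almost $\Delta$-warm* if this holds after removing negligible mass.

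## 3 Linearized dynamics with Poisson kicks

### 3.1 The smoothed target

Let $\varpi=\pi*N(0,h^2I)\propto e^{-U}$ and $\boldsymbol\varpi=\varpi\otimes\mathsf N$. Define
$$\nu_y(x)\propto\exp\Bigl(-V(x)-\frac{|x-y|^2}{2h^2}\Bigr),\qquad M(y)=\min_x\Bigl\{V(x)+\frac{|x-y|^2}{2h^2}\Bigr\}.$$
Thus $\pi=\int\nu_y\,\varpi(dy)$, and $M$ is the Moreau envelope of $V$. Write $\hat x=\hat x(y)$ for the minimizer, and put
$$A=(I+h^2\nabla^2V(\hat x))^{-1},\qquad n_y=N(\hat x,h^2A),$$
$$r(x)=\nabla V(x)-\nabla V(\hat x)-\nabla^2V(\hat x)(x-\hat x).$$
For $G\sim\mathsf N$, let $\zeta(y,G)$ be the projection of $A\,r(\hat x+hA^{1/2}G)$ onto the centered ball of radius $\ell$.

**Lemma 1.**

1. Both $\nabla^2U$ and $\nabla^2M$ lie between $\frac12I$ and $h^{-2}I$. The Hessian of $M$ is $L$-Lipschitz in Frobenius norm.
2. The bias $\mathsf b(y)=\nabla U(y)-\nabla M(y)-\mathbb E\zeta(y,G)$ satisfies $|\mathsf b(y)|\le\eta$.
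3. $n_y\{\log(n_y/\nu_y)>1\}\le e^{-\Lambda}$ for every $y$.

The proof is in §A.1.

### 3.2 Warm-up: a single step

Put
$$b_y(Y)=\nabla M(y)+\nabla^2M(y)(Y-y),\qquad\mathcal O=\{(y,p):|p|+h|\nabla M(y)|<R\}.$$

A **round** starts from a position $Y$. It draws $P\sim\mathsf N$, a duration $\tau$ with density $(10-t)/50$ on $[0,10]$, and a Poisson clock of rate $1/h$. The interval $[0,\tau]$ is cut into steps. A step ends at the next ring, after time $h$, or at $\tau$, whichever comes first. Each step has three parts.

1. **Jitter.** Add $N(0,\sigma^2I_{2d})$ to $(Y,P)$, and call the result $(y,p)$.
2. **Flight.** Follow $\dot Y=P$, $\dot P=-b_y(Y)$.
3. **Kick.** If the step ended at a ring, subtract $h\,(e+\zeta(Y,G))$ from $P$, where $e=\nabla M(Y)-b_y(Y)$ and $G$ is fresh.

The round returns the final position. The jitter serves only to absorb numerical errors. If $(y,p)\notin\mathcal O$, the implementation aborts. For the analysis, we then replace the flight and the kick by the exact Hamiltonian flow of $U$.

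Let $\Phi_s$ be the flight map for time $s\le h$. Solving the linear equation shows that on $\mathcal O$,
$$|P_s|\le R,\qquad|Y_s-y|\le hR.$$
The residual $e_s=\nabla M(Y_s)-b_y(Y_s)$ therefore satisfies
$$|e_s|\le hR\int_0^s\|\nabla^3M(Y_u)[P_u]\|\,du.\tag{1}$$

**Lemma 2.** The map $\Phi_s$ is a $C^1$ diffeomorphism from $\mathcal O$ onto its image. View $e_s$ as a function of the current state $(Y,P)$. It is $6\ell$-Lipschitz in $P$, and $\|\nabla_Pe_s\|_F\le2\ell$. Furthermore, for $\delta_s=\langle e_s,P\rangle-\operatorname{div}_Pe_s$ and $u\ge1$,
$$\boldsymbol\varpi\bigl\{(Y,P)\in\Phi_s(\mathcal O):|e_s|\le\ell\sqrt u,\ |\delta_s|\ge36\ell u\bigr\}\le2e^{-u}.\tag{2}$$

**Proof.** Consider two flights with $Y_s=Y_s'$, so that $|y-y'|\le2hR$. The derivative of $b_y(Y)$ in $y$ is $\nabla^3M(y)[Y-y]$. Hence
$$|b_{y'}(Y_t)-b_y(Y_t)|\le3LhR\,|y-y'|.$$
The difference $\xi=Y'-Y$ solves $\ddot\xi+\nabla^2M(y')\xi=-(b_{y'}-b_y)(Y_t)$. Solve this backwards from $\xi_s=0$, using $\|\sin(t\sqrt H)/\sqrt H\|\le t$ for $H\succeq0$. We get
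$$|y-y'|\le h|P_s-P_s'|+\tfrac32h\ell\,|y-y'|,$$
and so $|y-y'|\le2h|P_s-P_s'|$. This gives injectivity and the Lipschitz bound.

The same computation for the variational equation shows that $\nabla\Phi_s$ is invertible and $\|\partial y/\partial P\|\le2h$. Thus $\nabla_Pe_s=-\nabla^3M(y)[Y-y]\,\partial y/\partial P$ has Frobenius norm at most $2\ell$.

For $a=\pm1/(12\ell)$, the map $P\mapsto P+ae_s$ is injective at each fixed $Y$. We also have
$$|\log\det(I+Q)-\operatorname{tr}Q|\le\|Q\|_F^2\quad\text{when }\|Q\|_F\le\tfrac12.\tag{3}$$
A change of variables now gives
$$\int_{\Phi_s(\mathcal O)}\exp\bigl(-a\delta_s-\tfrac12a^2|e_s|^2-\tfrac1{36}\bigr)\,d\boldsymbol\varpi\le1.$$
Markov's inequality proves (2). ∎

Here $\delta_s$ is a Skorohod integral. The last display is the finite-dimensional anticipating Girsanov inequality used in [Zha25].

### 3.3 A second-order Wasserstein inequality

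The next lemma allows an arbitrary random force and needs no regularity of the densities. Its proof is in §A.2.

**Lemma 3.** Let $(Y_t,P_t)_{t\in[a,b]}$ be continuously differentiable in $L^2$, with $\dot Y_t=P_t$ and $\dot P_t=-F_t$. Suppose that its law $\mu_t$ has finite KL divergence from $\boldsymbol\varpi$. Let $\rho_t$ be the law of $Y_t$, and let $\mathsf T_t$ be the Brenier map from $\rho_t$ to $\varpi$. Set
$$v_t=Y_t-\mathsf T_t(Y_t),\qquad w(t)=\tfrac12\mathbb E|v_t|^2,\qquad j(t)=\mathbb E\langle P_t,v_t\rangle.$$
Then $w(b)-w(a)=\int_a^bj(t)\,dt$, and
$$j(b)-j(a)\le\int_a^b\Bigl\{2\,\mathsf{KL}(\mu_t\|\boldsymbol\varpi)-3\,\mathsf{KL}(\rho_t\|\varpi)+\mathbb E\langle\nabla U(Y_t)-F_t,v_t\rangle\Bigr\}dt.$$

## 4 Applications

### 4.1 A warm start

Let $\theta$ collect all durations, clocks, jitters and kick variables $G$. Given $\theta$, the motion between momentum refreshments is deterministic. Write $\mu_t^\theta$ and $\rho_t^\theta$ for the conditional laws of $(Y_t,P_t)$ and $Y_t$.

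**Lemma 4.** Let $\Lambda^2\le\Delta\le\Lambda^3D$. Run at most $\Lambda$ rounds, with any durations up to $10$, from a measure of mass at most one that is $\Delta$-warm for $\varpi$.

1. Outside an event of negligible mass, every step starts in $\mathcal O$. The law after each round is almost $1.001\Delta$-warm.
2. If the initial mass is one, then $\mathbb E_\theta\mathsf{KL}(\mu_t^\theta\|\boldsymbol\varpi)\le1.002\Delta$ throughout the first round.

The proof is in §A.3.

**Lemma 5.** For $\Delta$ in the same range, one round maps a $\Delta$-warm probability measure to a law $\rho'$ with $\mathsf{KL}(\rho'\|\varpi)\le0.7\Delta$.

**Proof.** Run the round until time $10$, and apply Lemma 3 to each flight conditionally on $\theta$. The fresh momentum gives $j(0)=0$. Talagrand's inequality $W_2^2(\cdot,\varpi)\le4\,\mathsf{KL}(\cdot\|\varpi)$ gives $w(0)\le2\Delta$.

Given $\theta$, a jitter is a translation, so it does not change the optimal coupling. On average it leaves $j$ unchanged and adds $\sigma^2d/2$ to $w$.

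Let $\chi$ indicate that the current step started in $\mathcal O$. During a flight, the force term of Lemma 3 is
$$\mathbb E\bigl[\chi\langle\nabla U-\nabla M+e,v\rangle\mid\theta\bigr].$$
A kick leaves $w$ unchanged and changes $j$ by $-h\,\mathbb E[\chi\langle e+\zeta(Y,G),v\rangle\mid\theta]$. The conditional law just before a ring depends only on the past of $\theta$, and rings have rate $1/h$. After averaging over $\theta$, the two contributions therefore sum to $\mathbb E[\chi\langle\mathsf b(Y),v\rangle]\,dt$. By Lemmas 1 and 4, this rate is at most $3\eta\sqrt\Delta$.

Integrating twice, we obtain
$$0\le\mathbb E_\theta w(10)\le2\Delta+1+\int_0^{10}(10-t)\Bigl\{2.004\Delta+3\eta\sqrt\Delta-3\,\mathbb E_\theta\mathsf{KL}(\rho_t^\theta\|\varpi)\Bigr\}dt.$$
Divide by $150$ and use convexity of KL. ∎

**Proposition 6.** Suppose that $|y_0-x_*|\le h^2$. Start from $N(y_0,h^2I/2)$, run $\Lambda^2$ rounds, and draw $X\sim n_Y$ at the final position $Y$. Then the law of $X$ is almost $3\Lambda^2$-warm for $\pi$. The probability that some step starts outside $\mathcal O$ is negligible.

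**Proof.** Lemma 1 gives $|\nabla U(y_0)|\le1+\ell+\eta\le3\sqrt D$. By the quadratic upper and lower bounds on $U$, the initial density relative to $\varpi$ is at most
$$(4/h^2)^{d/2}e^{2|\nabla U(y_0)|^2}\le e^{2\Lambda^2D}.$$

We claim that, for $2\Lambda^2\le\Delta\le2\Lambda^2D$, a block of $\Lambda$ rounds maps a $\Delta$-warm measure to an almost $0.9\Delta$-warm measure.

Initially call all the mass *active*. By Lemma 4 applied to the whole measure, the active part is almost $1.001\Delta$-warm before each round. Discard its negligible excess, and discard it entirely if its mass is below $e^{-\Lambda}$. Otherwise it is $1.01\Delta$-warm after normalization.

Every probability density $f$ relative to $\varpi$ satisfies $\int f(\log f)_+\,d\varpi\le\int f\log f\,d\varpi+1$. Lemma 5 and Markov's inequality therefore show that, after the round, at least one tenth of the active mass forms a $0.81\Delta$-warm piece. Remove this piece from the active part. By Lemma 4, it is almost $0.82\Delta$-warm at the end of the block.

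There are at most $\Lambda$ such pieces, and the remaining active mass is at most $0.9^\Lambda$. Summing proves the claim.

After $\Lambda$ blocks, $Y$ is thus almost $2\Lambda^2$-warm. Lemma 1(3) and $\pi=\int\nu_y\,\varpi(dy)$ give the statement about $X$. Lemma 4, applied to each block, gives the statement about $\mathcal O$. ∎

### 4.2 From a warm start to high accuracy

Take independent outputs $\bar X$ and $X$ of Proposition 6. Let $\widehat H\succeq0$ be independent of $X$ and satisfy $\|\widehat H-\nabla^2V(\bar X)\|\le h^{-2}/2$. Define
$$\Sigma=(I+h^2\widehat H)^{-1/2},\qquad\widetilde V(x)=V(\Sigma x).$$

We simulate (ULD) for $\widetilde V$ with $\gamma=1$, using the rejection step of [CCRZ26]. From $(x,p)$, propose a path on $[0,h]$ by replacing $\nabla\widetilde V$ with its linearization at $x$. Along this path, set
$$g_s=\nabla\widetilde V(X_s)-\nabla\widetilde V(x)-\nabla^2\widetilde V(x)(X_s-x),$$
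$$\omega_s=-\frac h{\sqrt2}\langle\dot g_s,B_h-B_s\rangle-\frac h4|g_s|^2.$$
Draw a Poisson$(2)$ number of uniform times $s_i\in[0,h]$. Accept the endpoint with probability $\prod_i(1+[\omega_{s_i}])/2$, where $[\cdot]$ clips to $[-1,1]$. On rejection, try again.

**Proposition 7.** Run $\lceil\Lambda^3/h\rceil$ rejection steps from $(\Sigma^{-1}X,P)$ with $P\sim\mathsf N$, and multiply the final position by $\Sigma$. The resulting law is at negligible total variation distance from $\pi$.

**Proof.** Let $\mathcal T=\{x:\|\nabla^2V(x)-\mathbb E_\pi\nabla^2V\|\le L\Lambda^3\}$. By Lemma 14, $\pi(\mathcal T^c)\le Cde^{-c\Lambda^3}$. Hence $\bar X\in\mathcal T$ except with negligible probability. Condition on such a value of $\bar X$ and on $\widehat H$, whose norm is then at most $\mathrm{poly}$.

Since $L\le K^2$, we have $\|\nabla^2V-\widehat H\|\le h^{-2}$ on $\mathcal T$. Together with $\nabla^2V\succeq I$, this gives
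$$\tfrac13I\preceq\nabla^2\widetilde V\preceq h^{-2}I\quad\text{on }\Sigma^{-1}\mathcal T.\tag{4}$$
Everywhere, $\nabla^2\widetilde V\succeq\Sigma^2\succeq I/\mathrm{poly}$. By the Brascamp–Lieb inequality, every $1$-Lipschitz function has variance at most $3+\mathrm{poly}\cdot\pi(\mathcal T^c)\le4$ under the law proportional to $e^{-\widetilde V}$.

Lemma 15 now shows that the exact diffusion contracts $\chi^2$ at an absolute rate. After removing negligible mass, the initial $\chi^2$ divergence is at most $2e^{3\Lambda^2}$, so time $\Lambda^3$ suffices.

In §A.4 we show that one rejection step differs negligibly from the exact transition, on average over any $3\Lambda^2$-warm measure. The exact diffusion preserves warmness, so these errors can be summed over the steps. ∎

## 5 Combining with quasi-Newton updates

### 5.1 Tracking the Hessian

The quotient $(\nabla V(x+tv)-\nabla V(x))/t$ differs from $\nabla^2V(x)v$ by at most $Lt|v|^2/2$. Two queries therefore give a Hessian–vector product to any prescribed accuracy. We write the products as exact. All tests below have constant-factor slack, so a sufficiently small $t$, depending only on the parameters, preserves their guarantees.

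**Lemma 8.** Let $x_0,x_1,\dots,x_n$ be adaptively chosen points with $\sum_i|x_{i+1}-x_i|\le S$, where $n,S\le\mathrm{poly}$. Except with negligible probability, one can maintain matrices $\widehat H_i\succeq0$ with
$$\|\widehat H_i-\nabla^2V(x_i)\|\le h^{-2}/4,$$
using $O\bigl(\Lambda(m\Lambda+n+h^4L^2S^2)\bigr)$ queries in total.

**Proof.** For symmetric $E$, randomized Lanczos iteration finds a unit vector $v$ with $|v^\top Ev|\ge\|E\|/2$. It uses $O(\Lambda)$ products and fails with probability at most $e^{-\Lambda}$ [KW92].

*Initialization.* Start with $E=H_0:=\nabla^2V(x_0)$. While Lanczos finds $v^\top Ev\ge2K^2$, replace $E$ by the Schur complement $E-Evv^\top E/(v^\top Ev)$. This matrix annihilates all earlier vectors, so we may take the vectors to be orthonormal.

After $k$ updates, the product of the pivots is the determinant of the compression of $H_0$ to their span. By Assumption 2 and interlacing,
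$$(2K^2)^k\le\kappa_0^mK^{2k}.$$
Thus $k\le m\log_2\kappa_0$. We obtain a known matrix $Q_0$ with $\|Q_0-H_0\|\le4K^2$.

*Tracking.* Start with $Q=Q_0$. At $x_i$, apply Lanczos to $E=\nabla^2V(x_i)-Q$ and put $a=v^\top Ev$. If $|a|\ge h^{-2}/16$, add $avv^\top$ to $Q$ and repeat. Otherwise $\|E\|\le h^{-2}/8$, and we return the positive part of $Q$.

Compare $Q$ with $Q_i^*=Q_0+\nabla^2V(x_i)-H_0$, which is within $4K^2$ of $\nabla^2V(x_i)$ in operator norm. Each update reduces $\|Q_i^*-Q\|_F^2$ by at least $a^2-8K^2|a|\ge a^2/2$.

The distance $\|Q_i^*-Q\|_F$ starts at zero, and the moves increase it by at most $LS$ in total. They therefore increase its square by at most $2L^2S^2$ in total. Hence there are $O(h^4L^2S^2)$ updates. ∎

**Local solves.** Within distance $3hR$ of $x_i$ we have $\|\nabla^2V-\widehat H_i\|\le h^{-2}/2$. For $t\le h^2$, consider the iteration
$$x\leftarrow x-(\widehat H_i+t^{-1}I)^{-1}\bigl(\nabla V(x)+t^{-1}(x-y)\bigr),\tag{5}$$
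started at $x_i$. If $\operatorname{prox}_{tV}(y)$ is within $1.5hR$ of $x_i$, each iteration halves the distance to it.

The same preconditioner solves systems in $(1+s^2)I+h^2\nabla^2V(\hat x)$ at a geometric rate. It therefore applies $A$ and $\nabla^2M=h^{-2}(I-A)$ to vectors. It also applies
$$A^{1/2}=\frac2\pi\int_0^\infty\bigl((1+s^2)I+h^2\nabla^2V(\hat x)\bigr)^{-1}ds,$$
using Gaussian quadrature on $O(\Lambda)$ dyadic intervals. Each of these operations reaches accuracy $e^{-C\Lambda}$ with $\Lambda^{O(1)}$ queries.

**Lemma 9.** Except with negligible probability, $K\Lambda^{O(1)}$ queries produce $y_0$ with $|y_0-x_*|\le h^2$, together with $\hat x(y_0)$ to accuracy $e^{-C\Lambda}$. The points supplied to Lemma 8 have total path length $O(\Lambda^2\sqrt D)$.

**Proof.** First compute $\hat x(x_0)$ by continuation. The curve $x(t)=\operatorname{prox}_{tV}(x_0)$ satisfies
$$t|x'(t)|\le|x(t)-x_0|\le\min\{\sqrt D,\ t|\nabla V(x_0)|\}.$$
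Start at $t=h^2/(1+|\nabla V(x_0)|)$ and increase $t$ to $h^2$ by factors of at most $1+h$. Since $|\nabla V(x_0)|\le\mathrm{poly}$, this takes $O(\Lambda/h)$ local solves, each moving by at most $h\sqrt D$.

Next minimize $M$, whose minimizer is $x_*$, by accelerated gradient descent in the form of [Tse08]. With $a_k=2/(k+2)$ and $u_0=z_0$, the iteration is
$$q_k=(1-a_k)u_k+a_kz_k,\quad z_{k+1}=z_k-\frac{h^2}{a_k}\nabla M(q_k),\quad u_{k+1}=(1-a_k)u_k+a_kz_{k+1}.$$
Its standard estimate gives
$$|z_k-x_*|\le|u_0-x_*|,\qquad M(u_k)-M(x_*)\le\frac{2|u_0-x_*|^2}{h^2k^2}.$$
Thus $O(1/h)$ iterations halve the distance to $x_*$, and $O(\Lambda)$ restarts, beginning at $x_0$, suffice. Gradient errors enter this estimate with polynomial factors, so accuracy $e^{-C\Lambda}$ is enough.

All iterates stay within $O(\sqrt D)$ of $x_*$, so $|q_{k+1}-q_k|=O(a_k\sqrt D)$. The query points therefore have total path length $O(\Lambda^2\sqrt D)$. Subdivide this path into pieces of length at most $hR$. Because $\hat x$ is $1$-Lipschitz, (5) follows it and evaluates $\nabla M(y)=(y-\hat x(y))/h^2$. Lemma 8 bounds the remaining cost. ∎

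### 5.2 The upper bound

**Theorem 10.** Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$, there is an algorithm whose output law $\hat\pi$ satisfies $\mathsf{KL}(\hat\pi\|\pi)\le\varepsilon^2$. On every execution, it makes at most
$$C\bigl(m+(L^2D)^{1/5}+L^{1/2}\bigr)\log^C\frac{2\kappa_0D(1+L)}\varepsilon$$
queries to $\nabla V$.

**Proof.** Run Lemma 9 and Proposition 6 twice independently. Take $\widehat H$ from the Hessian tracker of the first run, and then apply Proposition 7. Return $x_0$ if the algorithm aborts or exceeds its query budget. It remains to count queries and control numerical errors.

1. *The rounds.* Except with negligible probability, there are $O(\Lambda^2/h)$ steps. Each moves $Y$ by at most $hR$ plus its jitter, so the path length is $O(\Lambda^2R)$. Since $h^4L^2D\le K$, Lemma 8 tracks the Hessian at $\hat x(Y)$ with $K\Lambda^{O(1)}$ queries.

   A flight is computed by power series in $s^2\nabla^2M(y)$, which has norm at most one. Kicks and the final draw from $n_Y$ use the local solves. Thus each step can be computed to error $\sigma^2$ with $\Lambda^{O(1)}$ queries. The next jitter couples the computed and exact states with failure probability at most $\sigma$.

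   We also add a jitter after the final draw. This changes $n_Y$ negligibly, since its covariance is at least $I/\mathrm{poly}$. The draw is within $hR$ of $\hat x(Y)$ except with negligible probability, so the tracked matrix meets the requirement of §4.2.

2. *The rejection steps.* Except with negligible probability, each step starts in $\Sigma^{-1}\mathcal T$, with momentum and gradient bounded by $\mathrm{poly}$ (§A.4). Put $H=\nabla^2\widetilde V(x)$. Let $Z$ be the displacement under the constant force $\nabla\widetilde V(x)$, driven by the same Brownian motion. The proposal is
$$X_s-x=\sum_{k\ge0}(-H)^k(\mathcal K^kZ)_s,\qquad(\mathcal Kf)_s=\int_0^s(1-e^{u-s})f_u\,du.$$
By (4) and $\|\mathcal K\|\le h^2/2$, this series and its derivative converge geometrically. At finitely many times, its coefficients and $B$ are jointly Gaussian with a known law. The endpoint and the $\omega_{s_i}$ can therefore be computed to error $\sigma^2$ with $\Lambda^{O(1)}$ queries. Each trial succeeds with probability at least $e^{-2}$.

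   Add a jitter after each step and couple as before. Its effect on the exact diffusion is negligible. Indeed, we can translate the endpoint by a vector $a$ by adding the cubic path with phase-space boundary values $0$ and $a$. This changes the drift by at most $\mathrm{poly}\cdot|a|(1+|a|+\|\nabla^2\widetilde V(X_s)\|)$. Girsanov's theorem and Pinsker's inequality then bound the average error by $\mathrm{poly}\cdot\sigma$, using warmness and the Hessian moments in §A.4.

3. *From total variation to KL.* We have reached negligible total variation error with $K\Lambda^{O(1)}$ queries. Replace the output by $x_0$ if it is farther than $\Lambda\sqrt D$ from $x_0$, and then add $N(0,\sigma^2I)$. The error stays negligible, because $\pi$ has Gaussian tails and $\mathbb E_\pi|\nabla V|\le\mathrm{poly}$.

   The output density is now at most $(2\pi\sigma^2)^{-d/2}$. Taylor's bound on $V$ shows that $f=\hat\pi/\pi$ satisfies $(\log f)_+\le\mathrm{poly}\cdot(1+|x-x_0|^3)$. Finally,
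$$f\log f-f+1\le|f-1|\bigl(1+(\log f)_+\bigr).$$
Cauchy–Schwarz gives $\mathsf{KL}(\hat\pi\|\pi)\le\mathrm{poly}\cdot\mathsf{TV}(\hat\pi,\pi)^{1/2}$. This is at most $\varepsilon^2$ when $C_0$ is large enough. ∎

**Remark.** Theorem 10 covers the setting of [Zha25]. Its Rényi initialization gives $\alpha\,\mathbb E|X_0-x_*|^2=\widetilde O(d)$. With global smoothness, accelerated gradient descent then reaches $|\nabla V|^2\le\alpha d$ in $\widetilde O(\sqrt\kappa)$ expected queries. Assumption 2 holds at that point with $D=d$ and $m=\min\{\lceil\sqrt\kappa\rceil,d\}$. Appending a fresh momentum gives the phase-space guarantee.

Continuity of $\nabla^3V$ is only a convenience. The implementation tolerates sufficiently small gradient errors, so its total variation analysis can be applied to a fine mollification of $V$.

### 5.3 A matching lower bound

**Theorem 11.** There are absolute constants $c,\varepsilon_0>0$ with the following property. Fix $d$, $L\ge0$ and $1\le m\le d$. Suppose that a randomized algorithm has total variation error at most $\varepsilon_0$ under Assumptions 1 and 2 with $\alpha=1$, $D=d$ and $\kappa_0=m^2$. Then it needs at least
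$$c\bigl(m+\min\{(L^2d)^{1/5},d\}\bigr)-1$$
queries in the worst case, even if each query returns both $V$ and $\nabla V$.

**Proof.** The Gaussian instances of Lemma 16 with $k=m$, padded by standard Gaussian coordinates, give the term $m$.

For the other term, let $k=\lfloor c_1\min\{(L^2d)^{1/5},d\}\rfloor$ for a small constant $c_1$. We may assume that $k$ is large. Given a $k\times k$ matrix $\Theta$ with $I\preceq\Theta\preceq k^2I$, put $Q=(\Theta-I)/k^2$. We will hide $\Theta$ near the mode.

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Fix a smooth convex $\psi$ that vanishes on $[0,1]$ and has $\psi''=1$ on $[3/2,\infty)$. On $\mathbb R^k$, set
$$G(z)=\tfrac12\chi(|z|)\,z^\top Qz+C_1\psi(|z|).$$
For a large absolute constant $C_1$, the function $G$ is convex, $\nabla^2G\succeq4I$ on $\{|z|\ge2\}$, and $G\ge\frac12z^\top Qz$, with equality on the unit ball. Direct differentiation gives
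$$\|\nabla^2G\|\le C,\qquad\|\nabla^3G[v]\|_F\le C\sqrt k\,|v|.$$

Let $z_0=5e_1$ and $l(z)=G(z_0)+\langle\nabla G(z_0),z-z_0\rangle+1$. Choose a smooth convex $\phi$ with $\phi(t)=\max\{t,0\}$ for $|t|\ge1/2$, and define
$$F=l+\phi(G-l).$$
Then $F$ is convex, $F\ge G$, and $F$ is affine near $z_0$. Strong convexity of $G$ on the ball of radius $2$ about $z_0$ gives $G-l\ge7$ outside that ball. Hence $F=G$ on the unit ball.

Where $\phi''(G-l)\ne0$, the Bregman divergence of $G$ from $z_0$ is at most $3/2$, so $|\nabla(G-l)|\le C$. The chain rule therefore gives $\|\nabla^3F[v]\|_F\le C\sqrt k\,|v|$.

With $s=\sqrt d/5$ and $x=(z,u)\in\mathbb R^k\times\mathbb R^{d-k}$, put
$$V(x)=\tfrac12|x|^2+k^2s^2F(z/s),\qquad x_0=(sz_0,0).$$
This potential is $1$-strongly convex with minimizer $0$. Also $|x_0|^2=d$ and $\nabla^2V(x_0)=I$. Its Hessian has Frobenius-Lipschitz constant at most $Ck^{5/2}/\sqrt d\le L$. Both assumptions therefore hold.

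Moreover, $V\ge\frac12z^\top\Theta z+\frac12|u|^2$, with equality when $|z|\le s$. Thus the $z$-marginal of $\pi$ is within total variation distance $k/s^2\le25c_1$ of $N(0,\Theta^{-1})$. One product with $\Theta$ answers a query to $(V,\nabla V)$. For small enough $c_1$ and $\varepsilon_0$, Lemma 16 forces $\Omega(k)$ queries. ∎

## Appendix A Sampling results

### A.1 Proof of Lemma 1

The bounds on $\nabla^2U$ are the standard ones for Gaussian convolution of a strongly log-concave law. Differentiating the optimality condition for $\hat x$ gives $\nabla\hat x=A$ and $\nabla^2M=h^{-2}(I-A)$. The resolvent identity gives $\|A(y)-A(y')\|_F\le h^2L|y-y'|$. This proves (1).

Let $\xi=hA^{1/2}G$. Gaussian integration by parts gives
$$\mathbb E\,r(\hat x+\xi)=\int_0^1s\,\mathbb E\,\nabla^3V(\hat x+s\xi)[h^2A]\,ds,$$
which has norm at most $Lh^2\sqrt d$. The Jacobian of $r(\hat x+\xi)$ in $G$ has Frobenius norm at most $Lh^2|G|$. By Lemma 12,
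$$\|r\|_{L^q(n_y)}\le CLh^2\sqrt{q(d+q)}\qquad(q\ge2).\tag{6}$$

The score of $\nu_y$ has mean zero, which gives $\mathbb E_{\nu_y}(X-\hat x)=-h^2A\,\mathbb E_{\nu_y}r$. Since $\nabla U(y)=h^{-2}(y-\mathbb E_{\nu_y}X)$, we obtain
$$\nabla U=\nabla M+A\,\mathbb E_{\nu_y}r.$$

Now $\nabla\log(n_y/\nu_y)=r$, and $\nu_y$ is $h^{-2}$-strongly log-concave. The log-Sobolev and Talagrand inequalities give
$$\mathsf{KL}(n_y\|\nu_y)\le CL^2h^6d,\qquad W_2(n_y,\nu_y)\le CLh^4\sqrt d.$$
Both laws have second moment at most $h^2d$ about $\hat x$, and
$$|r(x)-r(x')|\le L(|x-\hat x|+|x'-\hat x|)\,|x-x'|.$$
Therefore $|\mathbb E_{\nu_y}r-\mathbb E_{n_y}r|\le CL^2h^5d\le\eta/2$. By (6) with $q=\Lambda$, the projection in the definition of $\zeta$ changes the mean negligibly. This proves (2).

Applying Lemma 12 once more,
$$\|\log(n_y/\nu_y)\|_{L^\Lambda(n_y)}\le CL^2h^6d+C\Lambda Lh^3\sqrt{d+\Lambda}\le1/e.$$
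Markov's inequality proves (3). ∎

### A.2 Proof of Lemma 3

Keeping the optimal partner of $Y_t$ fixed shows that $w(t+s)\le w(t)+sj(t)+O(s^2)$, uniformly on $[a,b]$. Thus $w$ is continuous and semiconcave, with supergradient $j(t)$ at every $t$, including the endpoints. It suffices to bound $w''$ almost everywhere by the stated integrand.

Fix $t$ and omit it from the notation. Let $Y^*=\mathsf T(Y)$, and write $Y=\mathsf S(Y^*)$, where $\mathsf S$ is the gradient of a convex function on $\mathbb R^d$. Its distributional derivative $D\mathsf S$ is a positive semidefinite matrix measure, with absolutely continuous part $\nabla\mathsf S$.

Conditionally on $Y$, write $P$ as the Brenier image of $\xi\sim\mathsf N$. Then $\xi$ is independent of $Y$. Put $J=\mathbb E[P\xi^\top\mid Y]$.

*A moving partner.* For a matrix field $Q\in C_c^\infty$, the flow
$$\dot y=Q(y)\xi,\qquad\dot\xi_k=\varpi^{-1}\sum_i\partial_i(\varpi Q_{ik})$$
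preserves $\boldsymbol\varpi$. Start it at $(Y^*,\xi)$. Initially,
$$\mathbb E[\dot y\mid Y]=0,\qquad\mathbb E[\ddot y\mid Y]=\varpi^{-1}\operatorname{div}(\varpi QQ^\top).$$
The function $\frac12\mathbb E|Y_{t+s}-y_s|^2$ touches $w(t+s)$ from above at $s=0$. Differentiate it twice, and integrate the term containing $\ddot y$ by parts against $v=\mathsf S(y)-y$. This gives
$$w''\le\mathbb E|P|^2-\mathbb E\langle F,v\rangle-2\,\mathbb E\operatorname{tr}(Q^\top J)+\int\varpi\operatorname{tr}\bigl(Q^\top D\mathsf S(dy)\,Q\bigr).$$

The inequality extends to bounded Borel $Q$ of compact support, by approximation with respect to Lebesgue measure plus $|D\mathsf S|$. Take $Q=(\nabla\mathsf S)^{-1}J$ on increasing sets where $y$ and this matrix are bounded. Take $Q=0$ elsewhere, and also on a Lebesgue-null set carrying the singular part of $D\mathsf S$. Monotone convergence yields
$$w''\le\mathbb E|P|^2-\mathbb E\langle F,v\rangle-\mathbb E\operatorname{tr}\bigl(J^\top(\nabla\mathsf S)^{-1}J\bigr).\tag{7}$$

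*The entropy terms.* Write $\mathcal S$ for differential entropy. Gaussian integration by parts shows that $J$ is symmetric and dominates the mean of the almost-everywhere Jacobian of $\xi\mapsto P$. Concavity of $\log\det$ and the Jacobian equation for Brenier maps [McC97] give
$$\mathbb E\log\det J\ge\mathcal S(P\mid Y)-\mathcal S(\mathsf N).$$
By the chain rule for KL,
$$\mathbb E|P|^2-d-2\,\mathbb E\log\det J\le2\bigl\{\mathsf{KL}(\mu\|\boldsymbol\varpi)-\mathsf{KL}(\rho\|\varpi)\bigr\}.$$
The Jacobian equation for $\mathsf S$ and convexity of $U$ give
$$\mathbb E\log\det\nabla\mathsf S=\mathbb E[U(Y)-U(Y^*)]-\mathsf{KL}(\rho\|\varpi)\le\mathbb E\langle\nabla U(Y),v\rangle-\mathsf{KL}(\rho\|\varpi).$$
Apply $\operatorname{tr}H\ge d+\log\det H$ to the last term of (7), and substitute these two bounds. ∎

### A.3 Proof of Lemma 4

Let $\mathcal W_t$ be the total change of $U(Y)+|P|^2/2$ caused by jitters, flights and kicks up to time $t$, minus the sum of their log-Jacobians. Call a trajectory *alive* until $\mathcal W_t>\Delta$ or a step starts outside $\mathcal O$.

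By Lemma 2, flights from $\mathcal O$ and the kicks following them are injective. By change of variables, the conditional law of the alive trajectories, weighted by $e^{-\mathcal W_t}$, is at most $e^\Delta\boldsymbol\varpi$. Refreshing the momentum preserves this bound. Consequently,
$$\mathbb P\bigl((Y_t,P_t)\in\cdot\,,\ \text{alive}\mid\theta\bigr)\le e^{2\Delta}\boldsymbol\varpi.\tag{8}$$

*Typical states.* Lemmas 1 and 13 give $\bigl\||P|+h|\nabla M(Y)|\bigr\|_q\le C\sqrt{d+q}$ under $\boldsymbol\varpi$. Taking $q=3\Delta$ shows that $\boldsymbol\varpi(\mathcal O^c)\le e^{-3\Delta}$. By (8), only negligible mass dies by starting a step outside $\mathcal O$. Likewise, the jitters contribute at most $1$ to $\mathcal W_t$, outside negligible mass.

At any fixed time, (8) and Lemma 12 give $\|\nabla^3M(Y)[P]\|\le CL\sqrt\Delta$ outside negligible alive mass. During a flight from $\mathcal O$, this quantity is always at most $LR$. So (1) and Fubini's theorem bound $e$. Combining this with (2), (8) and Gaussian tails, we find that outside negligible alive mass,
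$$|e|\le C\ell\sqrt\Delta,\quad|\delta|\le C\ell\Delta,\quad|\langle\zeta(Y,G),P\rangle|\le C\ell\sqrt\Delta,\quad|\langle\mathsf b(Y),P\rangle|\le C\eta\sqrt\Delta.\tag{9}$$
Here $G$ is independent of the state.

All four quantities are at most $\mathrm{poly}$ during such flights. By Fubini's theorem and Poisson compensation, we may truncate them at the levels in (9), both in time integrals and at rings. Outside negligible mass, this changes the expression (10) below by at most $1$.

*The martingale.* During a flight, Liouville's formula gives
$$\dot{\mathcal W}=\delta+\langle\nabla U-\nabla M,P\rangle.$$
By (3), a kick changes $\mathcal W$ by at most
$$-h\bigl(\delta+\langle\zeta,P\rangle\bigr)+\tfrac12h^2|e+\zeta|^2+4h^2\ell^2.$$
Therefore
$$\mathcal W_t\le1+\int_0^t\langle\mathsf b(Y),P\rangle\,ds-\mathcal M_t+\sum_{\text{kicks}}Ch^2(|e|^2+\ell^2),\tag{10}$$
where $\mathcal M$ is the compensated Poisson sum of $h(\delta+\langle\zeta,P\rangle)$, stopped at death.

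After truncation, $\mathcal M$ has jumps at most $C\sqrt\eta\,\Delta$ and predictable variation at most $C\Lambda\eta\Delta^2$. Freedman's inequality gives $\sup|\mathcal M_t|\le C\Lambda\sqrt\eta\,\Delta$ outside negligible mass. There are at most $20\Lambda/h$ kicks except with negligible probability, so the integral and the last sum in (10) total at most $C\Lambda\eta\Delta$.

Hence $\mathcal W_t\le\Delta/1000$ up to and including the time of death, outside negligible mass. Only negligible mass can therefore die, and the weighted density bound proves part 1.

*The entropy.* Each step increases the supremum of the Lebesgue log-density by at most $\mathrm{poly}$. It increases $(U-\min U+|P|^2/2)^{1/2}$ by at most $\mathrm{poly}\cdot(1+|a|)$, where $a$ is its jitter. These bounds also hold for steps starting outside $\mathcal O$.

Split $\mu_t^\theta$ into its $1.001\Delta$-warm part and its exceptional part, and use
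$$(f+g)\log(f+g)\le f\log(2f)+g\log(2g).$$
The first part contributes at most $1.001\Delta+\log2$. By the preceding bounds and Cauchy–Schwarz, the second contributes negligibly after averaging over $\theta$. This proves part 2. ∎

### A.4 Error of a rejection step

Let $\mathbf P$ and $\mathbf Q$ be the proposal and exact path laws from $(x,p)$. Neither diffusion explodes. Girsanov's theorem and integration by parts give
$$\log\frac{d\mathbf Q}{d\mathbf P}=-\frac1{\sqrt2}\int_0^h\langle g_s,dB_s\rangle-\frac14\int_0^h|g_s|^2ds=\frac1h\int_0^h\omega_s\,ds=:\omega.$$
Given the path, the acceptance probability is $e^{\bar\omega-1}$, where $\bar\omega=h^{-1}\int_0^h[\omega_s]\,ds$. The total variation error is thus at most $\mathbb E_{\mathbf P}|e^\omega-e^{\bar\omega}|$.

Let $\mathcal E=\{\sup_{s\le h}|\dot g_s|\le\ell/h\}$, and stop when this bound first fails. Before stopping, $\int|g_s|^2ds\le\eta$, so the stopped density and its inverse have second moments at most $2$. Cauchy–Schwarz gives $\mathbf P(\mathcal E^c)\le2\,\mathbf Q(\mathcal E^c)^{1/2}$.

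Also before stopping, $\omega_s$ is Gaussian conditionally on the past up to time $s$. Its mean is at most $\eta$ in absolute value, and its variance is at most $\eta$. It follows that
$$\mathbb E_{\mathbf P}|e^\omega-e^{\bar\omega}|\le C\,\mathbf Q(\mathcal E^c)^{1/2}+Ce^{-c/\eta}.\tag{11}$$

To bound $\mathbf Q(\mathcal E^c)$, first start at stationarity and take $q=\Lambda^3$. Since $\|\Sigma\|\le1$, the Hessian of $\widetilde V$ is still $L$-Lipschitz in Frobenius norm. Lemma 14 and (4) give $\bigl\|\|\nabla^2\widetilde V\|\bigr\|_q\le2h^{-2}$. Lemma 13 then gives $\|\nabla\widetilde V\|_q\le Ch^{-1}\sqrt{d+q}$.

By the SDE, Minkowski's inequality and Lemma 12,
$$\Bigl\|\sup_{s\le h}|P_s|\Bigr\|_q\le C\sqrt{d+q},\qquad\Bigl\|\int_0^h\|\nabla^3\widetilde V(X_s)[P_s]\|\,ds\Bigr\|_q\le CLh\sqrt q.$$
The product of these two random variables bounds
$$|\dot g_s|=\bigl|(\nabla^2\widetilde V(X_s)-\nabla^2\widetilde V(x))P_s\bigr|.$$
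Since $\ell/h=Lh\Lambda^4\sqrt D$, the stationary probability of $\mathcal E^c$ is at most $2e^{-\Lambda^3}$. It remains negligible after multiplication by $e^{3\Lambda^2}$. Averaging (11) over the warm measure finishes the proof. ∎

## Appendix B Helper lemmas

**Lemma 12** (Gaussian estimates [Tro12, Pis86]). Let $G\sim\mathsf N$, and let $T$ be a symmetric $3$-tensor with $\|T[v]\|_F\le L|v|$. Then $\sum_iT[e_i]^2\preceq L^2I$, and
$$\mathbb P(\|T[G]\|>Lt)\le2de^{-t^2/2}.$$
For a vector-valued $C^1$ function $f$ and $q\ge2$,
$$\|f(G)-\mathbb Ef(G)\|_q\le C\sqrt q\,\bigl\|\|\nabla f(G)\|_F\bigr\|_q.$$

**Lemma 13** (Score moments). Let $f\in C^2$ be strongly convex, with derivatives of polynomial growth. Under the law proportional to $e^{-f}$, for $q\ge1$,
$$\bigl\||\nabla f|^2\bigr\|_q\le(d+2q)\,\bigl\|\|\nabla^2f\|\bigr\|_q.$$

**Proof.** Integration by parts gives
$$\mathbb E|\nabla f|^{2q}=\mathbb E\operatorname{div}(|\nabla f|^{2q-2}\nabla f)\le(d+2q)\,\mathbb E\bigl[\|\nabla^2f\|\,|\nabla f|^{2q-2}\bigr].$$
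Apply Hölder's inequality. ∎

**Lemma 14** (Matrix concentration [HT21]). Suppose that $\pi$ has Poincaré constant at most $1$. If a symmetric $d\times d$ matrix field $H$ satisfies $\sum_i(\partial_iH)^2\preceq L^2I$, then
$$\pi\{\|H-\mathbb E_\pi H\|>Lt\}\le Cde^{-ct}.$$
Under Assumption 1 with $\alpha=1$, this applies to $H=\nabla^2V$.

**Lemma 15** (Convergence of the diffusion [Mil09, CLW23]). Let $f$ be strongly convex with Lipschitz Hessian, with arbitrary constants. Suppose that all $1$-Lipschitz functions have variance at most $4$ under $\nu\propto e^{-f}$. Then $\nu$ has Poincaré constant at most $C$ [Mil09]. Consequently [CLW23], the law $\mu_t$ of (ULD) for $f$ with $\gamma=1$ satisfies
$$\chi^2(\mu_t\|\nu\otimes\mathsf N)\le Ce^{-ct}\chi^2(\mu_0\|\nu\otimes\mathsf N).$$

**Lemma 16** (Gaussian lower bound [CdDPL+24]). There are absolute constants $c,\varepsilon_1>0$ such that the following holds for all large $k$. Any randomized algorithm that samples $N(0,\Theta^{-1})$ on $\mathbb R^k$ to total variation error $\varepsilon_1$, for every $I\preceq\Theta\preceq k^2I$, needs at least $ck$ products with $\Theta$.

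This is the bound $\Omega(\min\{\sqrt\kappa,d\})$ of that paper, with $d=k$ and $\kappa=k^2$.
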